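# The Number of Hidden Neurons Needed for Low Sensitivity Interpolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Martin proved that a sigmoidal network with one hidden layer of $m$ neurons can interpolate $m+1$ input-output pairs with an arbitrarily small derivative at every input. We study the least number of neurons with this property. Let the network have $n$ inputs and $\ell$ outputs, and put $d=\min\{m,n\}$. For a class of sigmoids containing the hyperbolic tangent, the inverse tangent, and the error function, at most $16\ell m/\sqrt d$ neurons are needed whenever the inputs are in general position. For almost every data set, at least $m/(7\sqrt d)$ are needed, even if the weights are unrestricted and the interpolation is only required to be arbitrarily accurate. Thus the optimal width has order $m/\sqrt d$ for each fixed $\ell$. When $m\le n$, we also determine its dependence on $\ell$: the order is $\min\{m,\ell\sqrt m\}$.

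## 1. INTRODUCTION

An interpolating network is insensitive, to first order, to noise in its input patterns if its derivative is small at those patterns. Martin (Reference 1, Corollary 3.1) showed that $m$ hidden neurons are enough to interpolate $m+1$ points exactly while making all these derivatives as small as one wishes. This paper asks how many neurons are actually required.

Consider one output and $m\ge n$ for the moment. We show that the answer, for the usual sigmoids and almost all data, is of order $m/\sqrt n$. The construction arranges each group of $n$ inputs in a square array. Two neurons per column produce the required values, and two neurons per row cancel the resulting derivatives. The lower bound shows that no other choice of weights, however large, improves on this by more than a constant factor.

Much is known when the derivative is unconstrained. For inputs in general position, order $\lceil m/n\rceil$ neurons suffice with threshold units and binary outputs (Reference 2), and with rectified linear units and real outputs (Reference 3). Reference 4 proves this for generic inputs and a broad class of activations, including the usual sigmoids, and shows that the order is optimal. At the other extreme is Hermite interpolation (Reference 5), where arbitrary values and derivatives are prescribed and a parameter count forces order $m$ neurons. In high dimension, low sensitivity interpolation turns out to lie strictly between the two. We know of no earlier upper bound for it of smaller order than $m$, and of no lower bound beyond the parameter count for ordinary interpolation. There is also work on the Lipschitz constant of an interpolating network (References 6 and 7) and on interpolation that persists on balls of a given radius (Reference 8). Those requirements concern whole regions. Ours, like Martin's, concerns the derivative at the data.

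Several ingredients come from earlier work. Grouping points on hyperplanes is due to Baum (Reference 2). Differences of nearly equal neurons are used in Reference 3, and are combined with the inverse function theorem in Reference 4, following Zhang et al. Setting a derivative by placing a point on the slope of a steep sigmoid is Martin's idea. Square arrangements of data occur in constructions with two hidden layers (Reference 9). Dimension counting for definable networks appears in Reference 10, and one of our lower bounds uses the double counting behind the sampling lemma of Reference 11.

Section 2 states the results. Section 3 assigns the weights. Section 4 proves the lower bounds and gives examples. Three technical lemmas are proved in the Appendix.

## 2. NOTATION AND STATEMENT OF MAIN RESULTS

Let $m,n,\ell$ be positive integers and $d=\min\{m,n\}$. A network of width $k$ is a map

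$$F_\theta(x)=\alpha_0+\alpha\,S_k(Wx+\beta)\qquad(x\in\mathbf R^n),$$

where $W\in\mathbf R^{k\times n}$, $\beta\in\mathbf R^k$, $\alpha\in\mathbf R^{\ell\times k}$, $\alpha_0\in\mathbf R^\ell$, and $S_k$ applies the activation $S:\mathbf R\to\mathbf R$ to each component. The weight vector $\theta=(\alpha_0,\alpha,W,\beta)$ has

$$P=k(n+1)+\ell(k+1)$$

components. A prime on a function of $x$ denotes its total derivative in $x$. The mark //// closes a proof, a remark, or an example.

We use two conditions on the activation.

**(S1)** $S$ is $C^1$, $\lim_{t\to\pm\infty}S(t)=\pm1$, and $\lim_{|t|\to\infty}tS'(t)=0$.

**(S2)** $S$ is $C^2$ and is definable in an o-minimal expansion of the real field.

For a $C^1$ sigmoid, (S1) follows from Conditions 3.3 and 3.10 of Reference 1. The three sigmoids treated there, $\tanh$, $\frac2\pi\arctan$, and $\operatorname{erf}$, satisfy (S1). They are Pfaffian functions on $\mathbf R$, so they also satisfy (S2) by Reference 12.

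A data set is a family $\Omega=\{(x_j,y_j):0\le j\le m\}$ in $\mathbf R^n\times\mathbf R^\ell$ with distinct inputs. The inputs are in *general position* if any $n+1$ or fewer of them are affinely independent. This holds for almost every data set in the sense of Lebesgue measure.

Let $\kappa(\Omega)$ be the least $k$ such that, for every $\varepsilon>0$, some network $F$ of width $k$ satisfies

$$F(x_j)=y_j,\qquad \|F'(x_j)\|<\varepsilon\qquad(0\le j\le m).$$

Define $\kappa_0(\Omega)$ in the same way, with $\|F(x_j)-y_j\|<\varepsilon$ in place of equality. Then $\kappa_0\le\kappa$, and Martin's result is $\kappa\le m$.

**Theorem 2.1.**

(a) If $S$ satisfies (S1) and the inputs are in general position, then for all outputs

$$\kappa(\Omega)\le\min\Big\{m,\;2\ell\big(\lceil2\sqrt d\,\rceil+1\big)\lceil m/d\rceil\Big\}.$$

(b) If $S$ satisfies (S2), then for almost every $\Omega$

$$\kappa_0(\Omega)\ge\frac{\ell m}{\ell+\min\{2\sqrt m,\;6\sqrt{\ell n}\}}.$$

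Part (a) is proved in Section 3 and part (b) in Section 4.

**Corollary 2.1. (Optimal Width).** Assume (S1) and (S2). For almost every $\Omega$,

$$\frac{m}{7\sqrt d}\le\kappa_0(\Omega)\le\kappa(\Omega)\le\frac{16\,\ell m}{\sqrt d}.$$

If also $m\le n$, then

$$\tfrac13\min\{m,\ell\sqrt m\}\le\kappa_0(\Omega)\le\kappa(\Omega)\le16\min\{m,\ell\sqrt m\}.$$

**Proof.** For the upper bounds, use $\lceil2\sqrt d\,\rceil+1\le4\sqrt d$ and $\lceil m/d\rceil\le2m/d$. The bound in (b) increases with $\ell$, and its denominator is at most $7\sqrt d$ when $\ell=1$. For the last lower bound, use $\ell+2\sqrt m\le3\max\{\ell,\sqrt m\}$. ////

**Remark 2.1.** Under the same hypotheses, $\kappa=(1-o(1))m$ for almost all data when $\ell/\min\{n,\sqrt m\}\to\infty$. Martin's width is therefore asymptotically optimal when there are many outputs. We do not determine the dependence on $\ell$ in all cases. For $m>n$, the two bounds of Theorem 2.1 can differ by a factor $O(\sqrt\ell)$. ////

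## 3. WEIGHT ASSIGNMENT FOR DERIVATIVE CANCELLATION AND EXACT INTERPOLATION

In this section $S$ satisfies (S1). Networks have one output until the end of the proof of Theorem 3.1.

The *profile* of a function $f$ is the list $(f(x_j),f'(x_j))$, $0\le j\le m$. Let $\mathcal P_k$ be the closure of the set of profiles of networks of width $k$. This set is invariant under scalar multiplication and under adding one constant to all the values. Moreover, $\mathcal P_k+\mathcal P_{k'}\subset\mathcal P_{k+k'}$.

For an affine function $u:\mathbf R^n\to\mathbf R$, put $Z(u)=\{j:u(x_j)=0\}$. Its derivative $u'$ is a constant row vector. We repeatedly use the fact that an affine function can be given arbitrary values at affinely independent points.

### 3.1. DERIVATIVE CANCELLATION

One neuron can adjust derivatives at many points, each by a different amount, while leaving the values unchanged in the limit.

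**Lemma 3.1.** Let $u$ be affine, and let the points $x_j$, $j\in Z(u)$, be affinely independent. For any $r_j\ge0$, the profile equal to $(0,r_ju')$ for $j\in Z(u)$ and to $(0,0)$ elsewhere belongs to $\mathcal P_1$.

**Proof.** Since $\mathcal P_1$ is closed, we may assume that all $r_j>0$. The continuous function $S'$ is positive somewhere and tends to zero at infinity. For large $K$ there are therefore numbers $t_j$ with $KS'(t_j)=r_j$. Choose an affine $h$ with $h(x_j)=t_j$ for $j\in Z(u)$, and set

$$f_w=\frac Kw\,S(wu+h).$$

As $w\to\infty$, the values of $f_w$ tend to zero. The derivative

$$f_w'(x_j)=KS'\big(wu(x_j)+h(x_j)\big)\,(u'+h'/w)$$

tends to $r_ju'$ if $j\in Z(u)$, and to zero otherwise. ////

Two neurons can set the values on a hyperplane, with derivatives that all point in one direction.

**Lemma 3.2.** Let $v$ be affine, let the points $x_j$, $j\in Z(v)$, be affinely independent, and let $c_j\ge0$ for $j\in Z(v)$. There are numbers $\mu_j\ge0$ and $\rho_j>0$ with the following property. If $u$ is any affine function with $u(x_j)=\mu_j$ for $j\in Z(v)$, then the profile equal to $(c_j,\rho_ju')$ for $j\in Z(v)$ and to $(0,0)$ elsewhere belongs to $\mathcal P_2$.

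**Proof.** Take a component of the open set $\{S'>0\}$. The function $S$ maps it increasingly onto a bounded interval $(s_0,s_1)$. Using the inverse of this restriction, set $g=S'\circ S^{-1}$. Then $g$ is positive on $(s_0,s_1)$ and extends continuously by $g(s_0)=g(s_1)=0$. If $0<c<s_1-s_0$, the difference $g(s+c)-g(s)$ is positive at $s=s_0$ and negative at $s=s_1-c$. It therefore vanishes in between.

Choose $K>0$ so that every $c_j/K<s_1-s_0$. The preceding observation gives $t_j$ and $\mu_j\ge0$ with

$$K\big[S(t_j+\mu_j)-S(t_j)\big]=c_j,\qquad S'(t_j+\mu_j)=S'(t_j)>0.\tag{3.1}$$

(If $c_j=0$, take $\mu_j=0$.) Put $\rho_j=KS'(t_j)$. Choose an affine $h$ with $h(x_j)=t_j$ for $j\in Z(v)$, and set

$$f_w=K\big[S(wv+h+u)-S(wv+h)\big].$$

For $j\in Z(v)$, Equation 3.1 gives $f_w(x_j)=c_j$. It also shows that the two multiples of $wv'+h'$ in the derivative cancel, leaving $f_w'(x_j)=\rho_ju'$. For $j\notin Z(v)$, the two sigmoids have the same limit as $w\to\infty$, and both derivative terms tend to zero because $tS'(t)\to0$. ////

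The freedom to choose $u$ in Lemma 3.2 lets many such pairs share the same correcting neurons.

**Proposition 3.1.** Let the inputs be in general position. Let $p,q$ be positive integers, let $I\subset\{0,\dots,m\}$ satisfy $|I|\le\min\{n,pq\}$, and let $c_j\ge0$ for $j\in I$. The profile equal to $(c_j,0)$ for $j\in I$ and to $(0,0)$ elsewhere belongs to $\mathcal P_{2p+2q}$.

**Proof.** By general position, no input outside $I$ lies in the affine hull of those in $I$. Hence there is an affine $h$ with $Z(h)=I$. By adding a large multiple of $h$, we can make any affine function avoid the values $0$ and $1$ at the inputs outside $I$, without changing it at those in $I$.

Place the elements of $I$ in distinct cells of an array with $p$ rows and $q$ columns. Let $a(j)$ be the row of $j$. For each row $a$, choose an affine $u_a$ that equals $1$ on that row, equals $0$ on the rest of $I$, and takes neither value at the other inputs. For each nonempty column $b$, choose an affine $v_b$ such that $Z(v_b)$ is exactly that column.

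Apply Lemma 3.2 to $v_b$, with

$$u=\sum_{j\in Z(v_b)}\mu_j\,u_{a(j)}.$$

This function has the required values because the entries of a column lie in different rows. Summing over the columns gives a profile in $\mathcal P_{2q}$ that vanishes outside $I$ and equals

$$\Big(c_j,\;\sum_{a=1}^p r_{ja}\,u_a'\Big)\qquad(j\in I)$$

for some numbers $r_{ja}\ge0$.

For each $a$, the sets $Z(u_a)$ and $Z(u_a-1)$ partition $I$. Apply Lemma 3.1 to $u_a$ and to $u_a-1$. The sum of the two profiles lies in $\mathcal P_2$, equals $(0,r_{ja}u_a')$ on $I$, and vanishes elsewhere. Subtracting these $p$ profiles cancels all the derivatives. ////

### 3.2. EXACT INTERPOLATION

**Theorem 3.1. (Exact Interpolation With Few Neurons).** If (S1) holds and the inputs are in general position, then

$$\kappa(\Omega)\le2\ell\big(\lceil2\sqrt d\,\rceil+1\big)\lceil m/d\rceil.$$

**Proof.** First let $\ell=1$. Relabel the data so that $y_0$ is the smallest output. Partition $\{1,\dots,m\}$ into $G=\lceil m/d\rceil$ groups $I_1,\dots,I_G$ of size at most $d$. Put $s=\lceil2\sqrt d\,\rceil$, $p=\lfloor s/2\rfloor$, and $q=\lceil s/2\rceil$, so that $pq=\lfloor s^2/4\rfloor\ge d$. Apply Proposition 3.1 to each group with $c_j=y_j-y_0$, sum the results, and add the constant $y_0$. We obtain networks $f_\nu$ of width $2sG$ such that

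$$f_\nu(x_j)\to y_j,\qquad f_\nu'(x_j)\to0\qquad(0\le j\le m).$$

It remains to remove the errors in the values. Choose $t_0$ with $S'(t_0)\ne0$ and affine functions $h_g$ with $Z(h_g)=I_g$. For $j\in I_g$, choose an affine $e_j$ with $e_j(x_i)=\delta_{ij}$ for $i\in I_g$. For $\xi\in\mathbf R^{m+1}$, define the network of width $2G$

$$E_\xi=\xi_0+\sum_{g=1}^G\Big[S\Big(wh_g+t_0+\sum_{j\in I_g}\xi_je_j\Big)-S(wh_g+t_0)\Big].$$

Note that $E_0$ is identically zero.

Consider the Jacobian of $\xi\mapsto(E_\xi(x_i))_{i=0}^m$ at $\xi=0$. Its column $0$ consists of ones. For $j\in I_g$, its $(i,j)$ entry is $S'(wh_g(x_i)+t_0)\,e_j(x_i)$, which tends to $S'(t_0)\delta_{ij}$ as $w\to\infty$. The limit matrix is invertible, so we can fix a $w$ for which the Jacobian is invertible.

For large $\nu$, the inverse function theorem gives $\xi^\nu\to0$ with $E_{\xi^\nu}(x_i)=y_i-f_\nu(x_i)$ for all $i$. Since $w$ is fixed, $E_{\xi^\nu}'(x_i)\to0$. Thus $f_\nu+E_{\xi^\nu}$ has width $2(s+1)G$, interpolates exactly, and has derivatives tending to zero at the inputs.

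For general $\ell$, use one such network for each output component. ////

To finish Theorem 2.1(a), we check Martin's bound $\kappa\le m$ under (S1). Choose a row vector $v$ and a labeling with $vx_0<\dots<vx_m$, and choose $b_i\in(vx_{i-1},vx_i)$ for $1\le i\le m$. As $w\to\infty$, the matrix of values of the functions $1$ and $S(w(vx-b_i))$ at the inputs tends to an invertible matrix. The interpolating coefficients therefore stay bounded, while the derivatives of these functions at the inputs tend to zero.

## 4. APPROXIMATE INTERPOLATION, LOWER BOUNDS, AND EXAMPLES

In this section $S$ satisfies (S2), and definability allows real parameters. We use the following standard facts (Reference 13).

- Sets and maps described by first-order formulas in definable data are definable.
- A definable family of nonempty sets has a definable choice function.
- A definable real function of $\varepsilon>0$ has a limit in $[-\infty,\infty]$ as $\varepsilon\to0$.
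- Finitely many definable sets and maps admit a compatible finite cell decomposition with the maps $C^2$ on each cell. In particular, a definable set with empty interior has measure zero.

All boxes are bounded, open, and nonempty. To *shrink* a domain $B\times(0,\varepsilon_0)$ is to replace $B$ by a smaller box and $\varepsilon_0$ by a smaller positive number.

**Lemma 4.1.** Let $f$ be a definable map from $B\times(0,\varepsilon_0)$ to a Euclidean space, and let a finite definable partition of this domain be given. After shrinking, the domain lies in one piece of the partition and $f$ is $C^2$. If $f$ is bounded, we may also arrange that, as $\varepsilon\to0$, the maps $f(\cdot,\varepsilon)$ converge uniformly on $B$, together with their first derivatives, to a $C^1$ map with bounded derivative.

The proof is in the Appendix.

Write $X=(x_0,\dots,x_m)$ and $Y=(y_0,\dots,y_m)$. Width zero serves only equal outputs, so fix $k\ge1$. Let $D$ be the set of pairs $(X,Y)$ such that, for each $\varepsilon>0$, some $\theta\in\mathbf R^P$ satisfies

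$$\|F_\theta(x_j)-y_j\|<\varepsilon,\qquad\|F_\theta'(x_j)\|<\varepsilon\qquad(0\le j\le m).\tag{4.1}$$

The set $D$ is definable, and we may choose a definable solution $\theta(X,Y,\varepsilon)$ on $D\times(0,1)$. No bound on this solution is assumed.

With $X$ and $\varepsilon$ fixed, a dot will denote differentiation with respect to $Y$ in a direction $\eta=(\eta_0,\dots,\eta_m)\in(\mathbf R^\ell)^{m+1}$. Dotted quantities are linear in $\eta$. Put

$$\lambda(x)=\dot Wx+\dot\beta\in\mathbf R^k,\qquad C(x)=\alpha\,S_k'(Wx+\beta)\in\mathbf R^{\ell\times k}.$$

Under the $\ell(k+1)$ linear conditions

$$\dot\alpha_0=0,\qquad\dot\alpha=0,\tag{4.2}$$

the variation of the network is

$$\dot F(x)=C(x)\lambda(x).\tag{4.3}$$

Both lower bounds come from finding a short list of linear conditions that no unit vector $\eta$ can satisfy when $\varepsilon$ is small.

### 4.1. VARIATION OF THE OUTPUTS

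**Theorem 4.1.** Assume (S2). For every choice of distinct inputs and almost every choice of outputs,

$$\kappa_0(\Omega)\ge\frac{\ell m}{\ell+2\sqrt m}.$$

**Proof.** Fix $X$ and suppose $k(\ell+2\sqrt m)<\ell m$. We must show that $\{Y:(X,Y)\in D\}$ contains no box. Suppose it contains one.

Apply Lemma 4.1 to $\theta$ and to the bounded maps $F_\theta(x_j)-y_j$ and $F_\theta'(x_j)$, which tend to zero. Fix $Y$ in the resulting box. As $\varepsilon\to0$, uniformly over unit vectors $\eta$,

$$\dot F(x_j)=\eta_j+o(1),\qquad\dot F'(x_j)=o(1)\qquad(0\le j\le m).\tag{4.4}$$

Put $t=\lfloor\sqrt m\rfloor$ and fix $\varepsilon$. For each set $I$ of $t+1$ indices, consider all the rows of the matrices $C(x_i)$, $i\in I$. Among these rows, select a basis of their span with maximal volume. It has at most $k$ members. By Cramer's rule, every row under consideration is a combination of the selected rows with coefficients in $[-1,1]$.

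Let $R(I,j)\subset\{1,\dots,\ell\}$ index the rows selected from $C(x_j)$. Then

$$\sum_{|J|=t}\ \sum_{j\notin J}|R(J\cup\{j\},j)|=\sum_{|I|=t+1}\ \sum_{j\in I}|R(I,j)|\le k\binom{m+1}{t+1}.$$

Hence some $J$ with $|J|=t$ satisfies

$$\sum_{j\notin J}|R(J\cup\{j\},j)|\le k\,\frac{m+1-t}{t+1}\le k\sqrt m.$$

Impose Conditions 4.2 together with

$$\lambda(x_i)=0\quad(i\in J),\qquad(\eta_j)_a=0\quad\big(j\notin J,\ a\in R(J\cup\{j\},j)\big).$$

There are at most $\ell(k+1)+2k\sqrt m<\ell(m+1)$ conditions, so a unit vector $\eta$ satisfies them. Both $J$ and $\eta$ may depend on $\varepsilon$, and the following estimates are uniform in these choices.

For $i\in J$, Equation 4.3 gives $\dot F(x_i)=0$ and $\dot F'(x_i)=C(x_i)\dot W$. Thus $\eta_i=o(1)$ by Equation 4.4, and for every $j$

$$C(x_i)\lambda(x_j)=C(x_i)\dot W(x_j-x_i)=o(1).\tag{4.5}$$

Now let $j\notin J$. Every row $\gamma$ selected for $J\cup\{j\}$ satisfies $\gamma\lambda(x_j)=o(1)$. If $\gamma$ comes from $C(x_i)$ with $i\in J$, this is Equation 4.5. If it comes from $C(x_j)$, it follows from Equation 4.4, because the corresponding component of $\eta_j$ is zero. Each row of $C(x_j)$ is a combination of at most $k$ selected rows with coefficients in $[-1,1]$. Hence $C(x_j)\lambda(x_j)=o(1)$, and so $\eta_j=o(1)$.

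We have shown that $\eta=o(1)$, contradicting $\|\eta\|=1$. ////

### 4.2. VARIATION OF THE INPUTS

The inputs have $n(m+1)$ coordinates, while the network has only $P$ weights. Most inputs can therefore be moved along sets of small codimension without changing the weights. The next lemma makes this uniform in $\varepsilon$.

**Lemma 4.2.** Let $\theta:B_X\times B_Y\times(0,\varepsilon_0)\to\mathbf R^P$ be definable. After shrinking, $\theta$ is $C^2$, and there exist a point $X^*\in B_X$, a splitting $X=(\sigma,\tau)$ of the coordinates with at most $P$ of them in $\sigma$, a box $B_\tau$, and a definable map $\psi$ on $B_\tau\times B_Y\times(0,\varepsilon_0)$ such that

$$(\psi(\tau,Y,\varepsilon),\tau)\in B_X,\qquad\theta\big((\psi(\tau,Y,\varepsilon),\tau),Y,\varepsilon\big)=\theta(X^*,Y,\varepsilon).$$

If one affine subspace of small dimension met all the sets along which the inputs move, the restriction of the network to that subspace would determine the outputs. These sets are only local, so such a subspace need not exist. The following lemma is an algebraic substitute for an actual intersection.

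**Lemma 4.3.** Let $U$ be a set. For $\nu=1,2,\dots$, let $V_\nu$ be a space of bounded real functions on $U$ of dimension at most $k$, and let $a_\nu:U\to\mathbf R^s$ be bounded. Suppose that one open ball $T$ is contained in every image $a_\nu(U)$. For $z\in\mathbf R^s$, put

$$L_\nu(z)=\sum_{i=1}^s(a_{\nu,i}-z_i)V_\nu,\qquad\delta_\nu(z)=\inf_{f\in L_\nu(z)}\ \sup_U|1-f|.$$

Then there are a subsequence and a nonzero polynomial $Q$ on $\mathbf R^s$ such that, along the subsequence, $\liminf\delta_\nu(z)>0$ whenever $Q(z)\ne0$.

Both lemmas are proved in the Appendix.

**Theorem 4.2.** Assume (S2). For almost every $\Omega$,

$$\kappa_0(\Omega)\ge\frac{\ell m}{\ell+6\sqrt{\ell n}}.$$

**Proof.** It suffices to assume that $D$ contains a box $B_X\times B_Y$ and to deduce

$$\ell m\le k\big(\ell+6\sqrt{\ell n}\big).\tag{4.6}$$

Suppose first that $\ell\ge n$. For a fixed $X\in B_X$ we obtain Equation 4.4 as before. It shows that $\eta\mapsto\dot\theta$ is injective for small $\varepsilon$. Thus $\ell(m+1)\le P$, which gives $\ell m\le k(\ell+n+1)$ and hence Inequality 4.6.

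Now let $\ell<n$, and put $r=\lfloor\sqrt{\ell n}\rfloor<n$. Apply Lemma 4.2. Let $J$ be the set of indices $j$ for which at most $r$ coordinates of $x_j$ belong to $\sigma$. Since $P\le4kn$,

$$|J|\ge m+1-\frac P{r+1}\ge m+1-4k\sqrt{n/\ell}.$$

We shall prove that

$$\ell|J|\le\ell(k+1)+k(r+1).\tag{4.7}$$

These two inequalities and $r+1\le2\sqrt{\ell n}$ imply Inequality 4.6. Suppose, then, that Inequality 4.7 fails.

*Step 1. Moving the inputs.* From now on, $F$ is the network with weights $\theta(X^*,Y,\varepsilon)$. For $j\in J$, choose $n-r$ coordinates of $x_j$ that belong to $\tau$. Call them $u$, ranging over a box $U_j$, and freeze the other coordinates of $\tau$. The $j$th input of $(\psi,\tau)$ is then a bounded definable map $\phi_j(u,Y,\varepsilon)\in\mathbf R^n$, of which $n-r$ coordinates equal $u$. By Lemma 4.2 and Inequalities 4.1,

$$\|F(\phi_j)-y_j\|<\varepsilon,\qquad\|F'(\phi_j)\|<\varepsilon.$$

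Apply Lemma 4.1, for each $j\in J$ in turn, to $\phi_j$ and $F(\phi_j)-y_j$ as functions of $(u,Y,\varepsilon)$. Fix $Y$ in the final box. Differentiating in a unit direction $\eta$ gives

$$\dot F(\phi_j)+F'(\phi_j)\dot\phi_j-\eta_j=o(1).$$

Here $\dot\phi_j$ is bounded and $\|F'(\phi_j)\|<\varepsilon$. Consequently, uniformly over unit vectors $\eta$,

$$\sup_{u\in U_j}\big\|\dot F(\phi_j(u,Y,\varepsilon))-\eta_j\big\|\to0\qquad(j\in J).\tag{4.8}$$

*Step 2. Choosing a common subspace.* The maps $\phi_j(\cdot,Y,\varepsilon)$ converge in $C^1$ to a map $\phi_j^0$. Its derivative has rank $n-r$, since $n-r$ of its coordinates equal $u$. Fix points $u_j\in U_j$. For a matrix $A\in\mathbf R^{(n-r)\times n}$, each $\det(A\,D_u\phi_j^0(u_j))$ is a nonzero polynomial in $A$. Choose $A$ so that none of them vanishes. By $C^1$ convergence and the contraction proof of the inverse function theorem, the image of $A\phi_j(\cdot,Y,\varepsilon)$ contains a fixed ball $T_j$ for all small $\varepsilon$.

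Take a sequence of such values $\varepsilon_\nu\to0$. For $j\in J$, apply Lemma 4.3 on $U_j$, with $a_\nu=A\phi_j(\cdot,Y,\varepsilon_\nu)$ and with $V_\nu$ spanned by the $k$ functions

$$u\mapsto S'\big((W\phi_j(u,Y,\varepsilon_\nu)+\beta)_i\big)\qquad(1\le i\le k).$$

Here $W$ and $\beta$ are the weights at $\varepsilon_\nu$. These functions are bounded for each $\nu$. Pass to a common subsequence, and choose $z$ at which none of the finitely many resulting polynomials vanishes. Writing $L_{j,\nu}$ and $\delta_{j,\nu}$ for the objects of Lemma 4.3, we have

$$\liminf_\nu\delta_{j,\nu}(z)>0\qquad(j\in J).\tag{4.9}$$

Let $\Pi=\{x:Ax=z\}$, an affine subspace of dimension $r$.

*Step 3. Counting conditions.* Consider directions $\eta$ with $\eta_j=0$ for $j\notin J$. They form a space of dimension $\ell|J|$. Impose Conditions 4.2 and require that $\lambda$ vanish on $\Pi$. These are $\ell(k+1)+k(r+1)$ linear conditions. Since Inequality 4.7 fails, for each $\nu$ some unit vector $\eta^\nu$ satisfies them.

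Each component of $\lambda(x)$ is then a linear combination of the components of $Ax-z$. By Equation 4.3, each component $\dot F_a\circ\phi_j$ belongs to $L_{j,\nu}(z)$. Therefore

$$|(\eta_j^\nu)_a|\;\delta_{j,\nu}(z)\le\sup_{U_j}\big|(\eta_j^\nu)_a-\dot F_a\circ\phi_j\big|\qquad(j\in J,\ 1\le a\le\ell).$$

Limit 4.8 and Inequality 4.9 now give $\eta^\nu\to0$, a contradiction. This proves Inequality 4.7. ////

Theorems 4.1 and 4.2, with Fubini's theorem, give Theorem 2.1(b).

### 4.3. EXAMPLES

In both examples $S=\tanh$ and $\ell=1$.

**Example 4.1.** Let $n=m=10^4$. Martin's construction uses $10{,}000$ neurons. By Theorem 2.1, $402$ suffice for any affinely independent inputs and any outputs, and at least $50$ are needed for almost all data. A single neuron would suffice if the derivatives were unconstrained. For $n=10^4$ and $m=10^6$, the optimal width for almost all data lies between $1{,}664$ and $40{,}200$. ////

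**Example 4.2.** Suppose the inputs lie on a line in $\mathbf R^n$. Restricting a network to this line gives a network with one input. Theorem 4.2 then shows that $\kappa_0\ge m/7$ for almost all positions on the line and almost all outputs, however large $n$ is. The general position hypothesis in Theorem 3.1 therefore cannot simply be dropped. ////

## APPENDIX

**Proof of Lemma 4.1.** Take a cell decomposition compatible with the domain and the partition, with $f$ of class $C^2$ on each cell in the domain. Over an open base cell in $B$, the lowest cell in the domain has the form $\{(b,\varepsilon):0<\varepsilon<\varphi(b)\}$, where $\varphi$ is continuous and positive. On a box whose closure lies in the base cell, $\varphi$ has a positive lower bound. This proves the first assertion.

Now let $g(b,\varepsilon)$ be any definable real function. By the first assertion we may assume that $g$ is $C^1$ and that $\partial g/\partial\varepsilon$ has constant sign, possibly zero. The limit of $g$ as $\varepsilon\to0$ is a definable extended-real function of $b$. After shrinking, this limit is either finite and continuous, identically $+\infty$, or identically $-\infty$. Dini's theorem, applied to $\arctan g$, makes the convergence uniform on a smaller closed box in each case.

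Apply this to the components of $f$ and to their first partial derivatives in $b$. If $f$ is bounded, the mean value theorem prevents a partial derivative from tending uniformly to $\pm\infty$ on a box. All the limits are therefore finite, continuous, and uniform on a closed box, which proves the second assertion. ////

**Proof of Lemma 4.2.** By Lemma 4.1, we may assume that $\theta$ is $C^2$, that $D_X\theta$ has constant rank $\rho\le P$, and that one fixed $\rho\times\rho$ minor has the largest absolute value among such minors throughout the domain. Let $\sigma$ consist of the coordinates indexing its columns, and fix $X^*=(\sigma^*,\tau^*)\in B_X$. If $\rho=0$, then $\theta$ does not depend on $X$. If $\tau$ is empty, take $\psi=\sigma^*$. In both cases we are done.

Otherwise, let $\tilde\theta$ consist of the components of $\theta$ indexing the rows of the minor, and set

$$M=-(D_\sigma\tilde\theta)^{-1}D_\tau\tilde\theta.$$

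This matrix is $C^1$, and its entries lie in $[-1,1]$ by Cramer's rule. The rows of $D_X\tilde\theta$ span those of $D_X\theta$, so

$$(D_\sigma\theta)M+D_\tau\theta=0.\tag{A-1}$$

Choose $\delta>0$ such that $B_X$ contains the closed cube $\|X-X^*\|_\infty\le\delta$. Let $B_\tau$ be a box about $\tau^*$ on which $\|\tau-\tau^*\|_1<\delta$. Given $(\tau,Y,\varepsilon)$, put $\tau(t)=\tau^*+t(\tau-\tau^*)$ and solve

$$\frac{d\sigma}{dt}=M\big((\sigma(t),\tau(t)),Y,\varepsilon\big)(\tau-\tau^*),\qquad\sigma(0)=\sigma^*.$$

Since $\|d\sigma/dt\|_\infty<\delta$, the solution stays in the cube and exists for $0\le t\le1$. By Equation A-1, $\theta$ is constant along it.

Thus, for every $(\tau,Y,\varepsilon)$, the set

$$\{\sigma:(\sigma,\tau)\in B_X,\ \theta((\sigma,\tau),Y,\varepsilon)=\theta(X^*,Y,\varepsilon)\}$$

is nonempty. These sets form a definable family, and definable choice provides $\psi$. ////

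**Proof of Lemma 4.3.** For each $\nu$, the constant $1$ and all the spaces $L_\nu(z)$ lie in the span of $1$, $V_\nu$, and the spaces $a_{\nu,i}V_\nu$. This span has dimension at most $N=1+k(s+1)$. By John's ellipsoid theorem, it has a Euclidean norm $|\cdot|_\nu$ such that

$$|f|_\nu\le\sup_U|f|\le\sqrt N\,|f|_\nu.$$

Let $e_\nu(z)$ be the distance from $1$ to $L_\nu(z)$ in this norm. Then $\delta_\nu\ge e_\nu$. If $z\in T$, every member of $L_\nu(z)$ vanishes at a point $u$ with $a_\nu(u)=z$. Hence

$$e_\nu(z)^2\ge1/N\qquad(z\in T).\tag{A-2}$$

A basis of $V_\nu$ gives a spanning family for $L_\nu(z)$ with at most $ks$ members, each affine in $z$. Choose a maximal subfamily whose Gram determinant $G_\nu(z)$ is not the zero polynomial, with $G_\nu=1$ for the empty family. Let $H_\nu(z)$ be the Gram determinant of this subfamily with $1$ adjoined. Both polynomials are nonnegative and have degree at most $2ks$.

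Where $G_\nu(z)=0$, also $H_\nu(z)=0$. Where $G_\nu(z)>0$, maximality shows that the subfamily is a basis of $L_\nu(z)$, and so

$$e_\nu(z)^2=H_\nu(z)/G_\nu(z).$$

By Inequality A-2, $0\le G_\nu\le NH_\nu$ on $T$. In particular, $H_\nu$ is not the zero polynomial.

Multiply $G_\nu$ and $H_\nu$ by a common positive constant so that $\sup_TH_\nu=1$. Both sequences are now bounded in a finite-dimensional space of polynomials. Along a subsequence they converge coefficientwise, say $H_\nu\to Q$ and $G_\nu\to G$, and $Q$ is not the zero polynomial.

Let $z\in\mathbf R^s$ satisfy $Q(z)\ne0$. Then $Q(z)>0$, so for large $\nu$ we have $H_\nu(z)>0$ and hence $G_\nu(z)>0$. Therefore

$$\liminf_\nu\delta_\nu(z)^2\ge\liminf_\nu\frac{H_\nu(z)}{G_\nu(z)}\ge\frac{Q(z)}{G(z)+1}>0.$$

This proves the lemma. ////
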